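# Optimal Bias and Directional Tails in Heavy-Tailed Mean Estimation, with Consequences for SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-Gaussian mean estimators match the Gaussian Euclidean error whenever the covariance $\Sigma$ is finite. Stochastic gradient methods need more: small bias, and light tails along a direction that the estimator is not told. We determine, up to universal constants, which guarantees of this kind are possible. In worst-case directional error, every estimator is dominated at all confidence levels at once by a member of a one-parameter family of polynomial-time estimators. Each member has the optimal Euclidean rate, and one has the optimal dimension-free bias $\sqrt{\|\Sigma\|_2/n}$.

However, no estimator has Gaussian-size tails in every fixed direction. With $d=\mathsf{Tr}(\Sigma)/\|\Sigma\|_2$ and $n\ge\sqrt d$, the best variance proxy is $\sqrt{\mathsf{Tr}(\Sigma)\|\Sigma\|_2/\ln(ed)}\,/\,n$. For failure probabilities $\delta\ge d^{-1/2}$, nothing improves on Chebyshev's inequality for the empirical mean. The same obstruction shows that the term $\sqrt{\mathsf{Tr}(\Sigma)\|\Sigma\|_2}\ln(1/\delta)$ in the Clipped-SGD bound of Das et al. is unavoidable, up to logarithms, for any method that adds up estimates from $\ln(1/\delta)$ or more equal batches.

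## 1 Introduction

Heavy-tailed estimation problems are often solved by running SGD with a robust estimate of the gradient. For smooth, strongly convex objectives and $T$ samples, Das, Nagaraj, Pal, Suggala and Varshney [8] proved that Clipped-SGD has statistical error of order

$$\sqrt{\frac{\mathsf{Tr}(\Sigma)+\sqrt{\mathsf{Tr}(\Sigma)\|\Sigma\|_2}\,\ln(\ln(T)/\delta)}{T}}.\tag{1}$$

Optimal mean estimators [9, 15, 20] have the smaller confidence term $\|\Sigma\|_2\ln(1/\delta)$, which suggests using one in place of clipping. The main obstacle named in [8] is that these estimators come without bias guarantees, and bias accumulates over iterations [2]. That paper also asks whether estimators of clipped-mean type can reach the sub-Gaussian rate.

This work determines how much bias is needed to obtain light tails. The coefficient $\sqrt{\mathsf{Tr}(\Sigma)\|\Sigma\|_2}$ turns out to constrain every estimator, whatever its memory or running time.

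### 1.1 Directional Error Guarantees for Statistical Estimation

In the analysis of SGD, the gradient error $e_t$ enters mainly through $\langle e_t,x_t-x^*\rangle$. The direction $x_t-x^*$ is fixed before the batch is drawn, but the estimator does not know it. The same situation arises when one estimate $\hat\mu$ is published and each user reads off a different linear contrast.

For Gaussian data, the empirical mean satisfies

$$|\langle v,\hat\mu-\mu\rangle|\lesssim\sqrt{\|\Sigma\|_2\ln(1/\delta)/n}\quad\text{with probability }1-\delta,\tag{2}$$

for each fixed unit vector $v$. For heavy-tailed data, (2) is attainable if $v$ is known [10]. We ask whether one estimator can satisfy (2) for every $v$, with the exceptional event allowed to depend on $v$. We show that it cannot, and we find the correct replacement for (2).

### 1.2 Related Work

**Table 1.** Bounds on $\sqrt n(\hat\mu-\mu)$, up to constants, when $\|\Sigma\|_2\le1$ and $\mathsf{Tr}(\Sigma)\le d$. Here $k=\ln(1/\delta)$, $1\le b\le\sqrt{\min(n,d)}$ and $L_b=\sqrt d/b$. The clipped mean needs an approximate center.

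| Estimator | Bias | Euclidean error | Error in a fixed direction |
|---|---|---|---|
| Empirical mean | $0$ | $\sqrt{d/\delta}$ | $\delta^{-1/2}$ |
| Clipped mean [6] | $b$ | $\sqrt d+L_bk$ | $b+L_bk$ |
| Sub-Gaussian estimators [9, 15, 20] | not analyzed | $\sqrt{d+k}$ | $\sqrt{d+k}$ |
| **Algorithm 1** | $b$ | $\sqrt{d+k}$ | $b+\sqrt k+\min\{\delta^{-1/2},L_b\sqrt{k/\ln(eL_b)},\sqrt d\}$ |

**Heavy-tailed Estimation** Sharp rates are known for many norms given in advance [1, 20, 21]. The direction-dependent bounds of Lugosi and Mendelson [22] hold for all directions on a single event. They therefore contain a global term that is needed even for Gaussian data, whereas our obstruction is absent for Gaussian data. Our algorithm is the spectral filter of [11], whose Euclidean error under heavy tails is studied in [12, 16], stopped by a rule of Lepski type [19]. Its bias and directional guarantees are the new part.

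**Bias** Halmos [14] showed that the empirical mean is the only symmetric unbiased estimator over rich nonparametric classes. A tradeoff among bias, accuracy and privacy appears in [17]. Our lower bounds use the principle that an accurate estimator must correlate with its own samples, familiar from fingerprinting [5] and memorization [13].

**Clipped SGD** The bias of clipping is studied in [18]. See [8, 24] and their references for high-probability rates. Our lower bound allows an arbitrary estimator on each batch.

### 1.3 Contributions

**All Attainable Directional Tails** Theorems 1 and 2 characterize the attainable tail profiles. They give the minimax directional error for every $n$, $d$ and $\delta\ge e^{-cn}$, including its logarithmic factors.

**Sub-Gaussian Estimation with Optimal Bias** We obtain the optimal Euclidean rate together with dimension-free bias. Theorem 3 shows that this bias is optimal.

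**Limits of Robust Gradient Estimators** Theorems 4 and 5 identify, up to logarithms, the price of combining $M$ separate batch estimates.

## 2 Notation and Organization

The symbols $c,C$ denote positive universal constants, which $\lesssim,\gtrsim,\asymp$ suppress. Throughout, $\delta\le1/4$ and $k=\ln(1/\delta)$. In upper bounds, $n$ exceeds a universal constant. Estimators may be randomized.

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_{(t)}$ for the sum of the $t$ largest $|x_i|$. For a symmetric subset $K$ of the unit ball, $\|x\|_K=\sup_{v\in K}\langle v,x\rangle$. Sections 4–6 state the results, Section 7 sketches the argument, and the appendices contain the proofs.

## 3 Background and Problem Formulation

We observe i.i.d. vectors $X_1,\dots,X_n\sim P$ with mean $\mu$ and covariance $\Sigma$. Fix an integer $d\ge1$. The ambient dimension is any finite number at least $d$.

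**Assumption 1 (Bounded Second Moment).** $\|\Sigma\|_2\le1$ and $\mathsf{Tr}(\Sigma)\le d$. We call this class $\mathcal P_d$.

Other bounds on $\|\Sigma\|_2$ follow by scaling. The normalized error of an estimator is $Z=\sqrt n(\hat\mu-\mu)$.

**Definition 1 (Directional Radius).** The directional radius $\rho(\delta)$ of an estimator is the smallest $r\in[0,\infty]$ such that
$$\mathbb P(|\langle v,Z\rangle|>r)\le\delta\quad\text{for every }P\in\mathcal P_d\text{ and every unit vector }v.$$

Thus (2) asks for $\rho(\delta)\lesssim\sqrt k$. Call $b$ *admissible* if $1\le b\le\sqrt{\min(n,d)}$. For admissible $b$, put $L_b=\sqrt d/b$ and

$$\Phi_b(\delta)=b+\sqrt k+\min\Big\{\delta^{-1/2},\ L_b\sqrt{\frac{k}{\ln(eL_b)}},\ \sqrt d\Big\}.$$

We also write $Y_i=(X_i-\mu)/\sqrt n$ and $\mathcal R_K=\mathbb E\|\sum_iY_i\|_K$.

## 4 Results

For $w\in[0,1]^n$, let $|w|=\sum_iw_i$. Let $\mu_w$ and $\Sigma_w$ be the mean and covariance of the sample under the probabilities $w_i/|w|$, and put $\lambda(w)=\|\Sigma_w\|_2$.

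> **Algorithm 1: Early-Stopped Spectral Filter**
>
> **Input:** $X_1,\dots,X_n$, the bound $d$, and an admissible $b$.
>
> 1. Start from $w=(1,\dots,1)$ and record every iterate. While $|w|\ge n/2$ and $\lambda(w)>0$, take a top unit eigenvector $u$ of $\Sigma_w$, put $s_i=\langle u,X_i-\mu_w\rangle^2$, and set $w_i\leftarrow w_i(1-s_i/\max_{j:w_j>0}s_j)$.
> 2. Let $\mathcal N=\{2^{-j}n/8:j\ge0\}\cap[b^2/8,\infty)$. For $N\in\mathcal N$, let $w_N$ minimize $\lambda(w)$ over the iterates with $|w|\ge n-2N$.
> 3. Accept $N$ if $\lambda(w_N)\le128(1+d/N)$ and $\sqrt n\|\mu_{w_N}-\mu_{w_{N'}}\|\le C_1\sqrt{d+N'}$ for all larger $N'\in\mathcal N$.
> 4. Let $\hat N$ be the smallest accepted value, or $n/8$ if there is none. **Output** $\mu_{w_{\hat N}}$.

Here $C_1$ is a universal constant. The algorithm does not use $\delta$ and computes at most $n$ eigenvectors.

### 4.1 The Attainable Tails

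**Theorem 1 (Early-Stopped Filter).** Let $P\in\mathcal P_d$ and $e^{-cn}\le\delta\le1/4$. Algorithm 1 has the following properties.

- **(a)** $\|Z\|\lesssim\sqrt{d+k}$ with probability at least $1-\delta$, and $\mathbb E\|Z\|^4\lesssim d^2$.
- **(b)** $\mathbb E|\langle v,Z\rangle|\lesssim b\sqrt{v^\top\Sigma v}$ for every $v$. In particular, $\|\mathbb EZ\|\lesssim b$.
- **(c)** $\rho(\delta)\lesssim\Phi_b(\delta)$.
- **(d)** For each fixed $K$, $\|Z\|_K\lesssim\mathcal R_K+b+L_b\sqrt k$ with probability at least $1-\delta$.

**Theorem 2 (Converse).** For every estimator there is an admissible $b$ such that
$$\rho(\delta)\gtrsim\Phi_b(\delta)\qquad\text{for all }e^{-n}\le\delta\le1/4.$$
One may take $b=\min\{\max(\rho(1/4),1),\sqrt n,\sqrt d\}$.

The two theorems are proved in Appendices B and C. Optimizing over $b$ gives the minimax rate.

**Corollary 1 (Minimax Directional Error).** For $e^{-cn}\le\delta\le1/4$,
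$$\inf_{\hat\mu}\rho(\delta)^2\asymp\min\left\{\frac1\delta,\ \ k+\sqrt{\frac{dk}{\ln(e+d/k)}}+\frac{dk}{n\ln(e+d/n)}\right\}.$$

**Corollary 2 (Optimal Variance Proxy).** Let $n\ge\sqrt d$. The least $V$ for which some estimator has $\rho(\delta)^2\le V\ln(1/\delta)$ for all $\delta\in[e^{-cn},1/4]$ satisfies $V\asymp\sqrt{d/\ln(ed)}$.

**Comparison to Prior Works** These conclusions differ from the Euclidean theory in three ways.

- For $\delta\ge d^{-1/2}$, the empirical mean is minimax optimal up to constants, at every sample size.
- For smaller $\delta$ and large $n$, the optimal radius is, up to a logarithm, the geometric mean of the scalar rate $\sqrt k$ and the Euclidean rate $\sqrt{d+k}$.
- Adaptation to $\delta$ is impossible, although it is free for scalars with known variance [10]. Let $n\ge d$. An estimator that is optimal at $\delta=1/d$ has $b\lesssim d^{1/4}$. At $k=\sqrt d$ it then has $\rho^2\gtrsim d/\ln d$, while the minimax value is $O(d^{3/4})$.

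**Remark.** Knowing that $\Sigma=I_d$ exactly does not help. If $P$ on $\mathbb R^d$ has $\Sigma\preceq I_d$, then $(1-\eta)P+\eta\,\mathsf N(\mu,\Sigma+(I_d-\Sigma)/\eta)$ has the same mean and identity covariance. It tends to $P$ in total variation as $\eta\to0$.

### 4.2 The Cost of Small Bias

**Theorem 3 (Bias and Moments).** Suppose $\|\mathbb EZ\|\le b$ for all $P\in\mathcal P_d$, where $0<b\le\sqrt d/4$. For every $p\ge2$, some $P\in\mathcal P_d$ satisfies
$$\frac1d\sum_{i=1}^d\mathbb E|Z_i|^p\ge4^{-p}\Big(\frac{\sqrt d}{2b}\Big)^{p-2}.$$

For $p=4$ this gives $\mathbb E\|Z\|^4\ge d^2/(1024b^2)$. Every estimator satisfying Theorem 1(a) therefore has worst-case normalized bias $\gtrsim1$. Algorithm 1 attains this order with $b=1$.

## 5 Applications to Heavy-Tailed Statistical Estimation

### 5.1 Estimation in an Unspecified Norm

When $K$ is known, error of order $\mathcal R_K+\sqrt k$ is attainable [21]. Suppose $k\le d$ and $n\ge\sqrt{dk}$, and take $b=(dk)^{1/4}$. By Theorem 1(d), one estimator achieves $\mathcal R_K+(dk)^{1/4}$ for each $K$ without knowing it. Since $\mathcal R_{\{\pm v\}}\le1$, Corollary 1 shows that for $\delta\le d^{-1/2}$ the second term is optimal up to a factor $\ln^{1/4}(e+d/k)$.

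### 5.2 SGD with an Arbitrary Robust Gradient Estimator

Split $T=nM$ samples into batches $B_1,\dots,B_M$ of size $n$. Call an estimator *additive* if it equals $\sum_tf_t(B_t)$. The maps $f_t$ are arbitrary and may use independent randomness.

This class includes the clipped mean and one-shot distributed averaging. It also includes unconstrained minibatch SGD on the loss $\frac12\|x-X\|^2$ with any translation-equivariant gradient estimator. Such an estimator returns $x_t$ minus a function of $B_t$. Any deterministic schedule of step sizes, momentum and averaging then produces an additive output.

**Theorem 4 (Additive Estimators).** Put $\ell=\ln(edk)$, and let $12\ell^2\le k\le T$ and $\epsilon>0$. Suppose an additive estimator satisfies $\mathbb P(\|\hat\mu-\mu\|>\epsilon)\le\delta$ for all $P\in\mathcal P_d$ with $\|\mu\|\le4\epsilon$. Then
$$T\epsilon^2\gtrsim\frac{\sqrt{dk\min(M,k)}}{\ell^2}.$$

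For $M\ge k$, the right side is $k\sqrt d/\ell^2$, the confidence term of (1) up to logarithms. Thus replacing clipping by an optimal translation-equivariant estimator cannot remove this term, even from a warm start. The next result matches the dependence on $M$.

**Theorem 5 (Filtered Minibatch SGD).** Let $M\le k\le cn$ and $T\ge\sqrt{Mdk}$. Apply Algorithm 1 to each batch with $b^2=\min\{d,\sqrt{dk/M}\}$, and put
$$\epsilon_M=\sqrt{\frac{d+k+\sqrt{Mdk}}{T}}.$$

- **(a)** The average of the $M$ batch estimates has error $\lesssim\epsilon_M$ with probability at least $1-\delta$.
- **(b)** Let $F$ be convex and $\beta$-smooth on a closed convex set of diameter $D$. Suppose its stochastic gradients are unbiased and have law in $\mathcal P_d$ at every point. With a suitable constant step size, the average $\bar x$ of the $M$ projected SGD iterates satisfies, with probability at least $1-\delta$,
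$$F(\bar x)-F(x^*)\lesssim\frac{\beta D^2}{M}+D\epsilon_M.$$

The statistical term is sub-Gaussian whenever $M\lesssim d/k+k/d$.

## 6 Lower Bounds via Memorization

Theorem 2 follows from two opposing lemmas. The first says that an estimator with small typical error must place a large error on a few coordinates.

**Lemma 1 (Memorization).** Let an estimator have directional radius $\rho$. Let $m\le n$ and $s\le d$ be positive integers with $s\ge32m$. Assume $m\ge4\rho(1/4)^2$ or $m=n$. Then there is a random vector $Z\in\mathbb R^s$ such that $\mathbb P(|\langle v,Z\rangle|>\rho(\delta))\le\delta$ for all unit $v$ and all $\delta$, and
$$\mathbb P\big(\|Z\|_{(8m)}\ge\sqrt{ms}/4\big)\ge1/4.$$

The second says that directional tail bounds limit such errors.

**Lemma 2 (From Directions to Coordinates).** Let $r>0$, and let $Z\in\mathbb R^s$ satisfy $\mathbb P(|\langle v,Z\rangle|>r)\le\delta$ for all unit $v$. For each integer $t\le s$, each of the following holds with probability at least $7/8$.

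- **(i)** $\|Z\|_{(t)}\le tr/\sqrt j$, for any integer $1\le j\le t$ with $(2es/j)^j\delta\le1/8$.
- **(ii)** $\|Z\|_{(t)}\le r(t+560\delta s)$, provided $\delta\le1/200$.

## 7 Proof Sketch

Consider $\delta=1/(8d)$ and large $n$. Let each sample be either zero or a spike $L\sqrt n\,e_i$ in a uniformly random coordinate. Assumption 1 permits about $d/L^2$ spikes in the sample. Together they produce a normalized mean of length $\sqrt d/L$.

After random sign changes, an estimator has no information about coordinates in which it saw no spike. To be accurate in the direction of the mean, it must give the observed spikes nearly their full weight. But full weight causes an error of order $L$ in the corresponding coordinate. A union bound over the $d$ coordinates gives $\rho(\delta)\gtrsim\min\{L,\sqrt d/L\}$, which is $d^{1/4}$ at $L=d^{1/4}$.

Conversely, deleting about $b^2$ samples reduces the empirical covariance to $O(d/b^2)$ in operator norm. In a fixed direction, deletion costs $b$. About $k$ retained samples can be unusually large in that direction, and the covariance bound limits their total contribution to $L_b\sqrt k$.

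## 8 Conclusion and Limitations

We characterized the directional tails attainable under a finite covariance and found the optimal bias of sub-Gaussian estimators. The results are worst-case over $\mathcal P_d$, and particular covariance spectra may allow better rates. Algorithm 1 stores its batch and needs bounds on $\mathsf{Tr}(\Sigma)$ and $\|\Sigma\|_2$. Theorems 4 and 5 differ by logarithmic factors.

Theorem 4 concerns additive methods. It does not cover gradient estimators that keep state between batches, or non-equivariant rules applied at a moving iterate, such as Clipped-SGD itself. Theorems 2 and 3 apply to all estimators.

## A Preliminaries

The following is a standard consequence of symmetrization, contraction and Talagrand's inequality [4, Chapters 11–12].

**Lemma 3.** Let $g:\mathbb R\to[-\tau,\tau]$ be 1-Lipschitz with $g(0)=0$. With probability at least $1-e^{-k}$,
$$\sup_{v\in K}\Big|\sum_i\big(g(\langle v,Y_i\rangle)-\mathbb Eg(\langle v,Y_i\rangle)\big)\Big|\lesssim\mathcal R_K+\sqrt k+\tau k.$$

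We also use the usual two-point bound, as in [10].

**Lemma 4.** Let $\epsilon>0$ and $e^{-n}\le\delta\le1/4$. If $\mathbb P(|\hat\mu_1-\mu_1|>\epsilon)\le\delta$ for all $P\in\mathcal P_d$ with $\|\mu\|\le2\epsilon$, then $n\epsilon^2\ge k/32$.

*Proof.* Otherwise $q=4\epsilon^2<k/(8n)\le1/8$. Let $P_\pm$ put mass $q$ at $\pm q^{-1/2}e_1$ and the rest at zero. Their means are $\pm2\epsilon e_1$. Under either law, all samples vanish with probability $(1-q)^n\ge e^{-k/4}>2\delta$. On that input, the estimator fails for one of the two laws with probability at least $1/2$, a contradiction. ∎

## B Analysis of the Early-Stopped Filter

### B.1 Spectral Trimming

The next proof uses the barrier method of [3], which was applied to sample trimming in [7].

**Lemma 5.** For every $N>0$, with probability at least $1-e^{-N/4}$ there is a set $G\subseteq[n]$ with $|G^c|\le N$ and $\|\sum_{i\in G}Y_iY_i^\top\|_2\le8+16d/N$.

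*Proof.* Put $u_t=16d/N+8t/n$ and $A_0=0$. At step $t$, let
$$R_t=(u_tI-A_{t-1})^{-1},\qquad q_t=Y_t^\top R_tY_t.$$
If $q_t\le1/2$, put $t$ in $G$ and set $A_t=A_{t-1}+Y_tY_t^\top$. Otherwise set $A_t=A_{t-1}$. This keeps $A_t\prec u_tI$. Let $\xi_t=\min(2q_t,1)$, so that $|G^c|\le\sum_t\xi_t$, and let $h_t=\mathsf{Tr}(R_t-I/u_t)$.

Consider $\Psi(u,A)=-\ln\det(I-A/u)\ge0$. The quantity $-\partial_u\Psi=\mathsf{Tr}((uI-A)^{-1}-I/u)$ is nonincreasing in $u$. Raising $u_{t-1}$ to $u_t$ therefore lowers $\Psi$ by at least $8h_t/n$. Adding $Y_tY_t^\top$, when $t\in G$, raises it by $-\ln(1-q_t)\le\xi_t$. Since $\Psi$ starts at zero,
$$\frac8n\sum_th_t\le\sum_t\xi_t.$$

Because $R_t\succeq I/u_t$, Assumption 1 gives
$$\mathbb E_{t-1}\xi_t\le\tfrac2n\mathsf{Tr}(\Sigma R_t)\le\tfrac2n(h_t+d/u_0).$$
Also $e^x\le1+2x$ on $[0,1]$, so $\exp(\sum_t\xi_t-2\sum_t\mathbb E_{t-1}\xi_t)$ has mean at most one. With probability at least $1-e^{-N/4}$,
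$$\sum_t\xi_t\le\frac4n\sum_th_t+\frac{4d}{u_0}+\frac N4\le\frac12\sum_t\xi_t+\frac N2.\qquad∎$$

The following is the standard filter invariant [11, 12].

**Lemma 6.** Let $N\le n/8$. Suppose $|G^c|\le N$ and $\|\sum_{i\in G}Y_iY_i^\top\|_2\le\lambda$. Then some iterate in Step 1 has $|w|\ge n-2N$ and $\lambda(w)\le8\lambda$.

*Proof.* Call $w$ safe if $\sum_G(1-w_i)\le\sum_{G^c}(1-w_i)$. The first iterate is safe, and every safe iterate has $w(G):=\sum_Gw_i\ge n-2N$.

For a safe iterate, put $a_i=\langle u,X_i-\mu_w\rangle$, $S=\sum_Gw_ia_i^2$ and $S'=\sum_{G^c}w_ia_i^2$. Decompose $S$ about the weighted mean on $G$. Since $\sum_iw_ia_i=0$,
$$S\le n\lambda+\frac{(\sum_{G^c}w_ia_i)^2}{w(G)}\le n\lambda+\frac{NS'}{n-2N}\le n\lambda+\frac{S'}2.$$
If $S>S'$, then $S+S'\le4n\lambda$, so $\lambda(w)\le8\lambda$. If $S\le S'$ and $\lambda(w)>0$, the next iterate is safe. Each step sets a positive weight to zero, so the second case cannot continue indefinitely. ∎

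### B.2 Deviations of Weighted Means

**Lemma 7.** Fix $0\le N\le n/2$, $\Lambda\ge1$ and $1\le k\le cn$. Write $Z_w=\sqrt n(\mu_w-\mu)$. Each statement below holds with probability at least $1-4e^{-k}$, simultaneously for all $w$ with $|w|\ge n-N$ and $\lambda(w)\le\Lambda$.

- **(i)** For fixed $K$: $\ \|Z_w\|_K\lesssim\mathcal R_K+\sqrt{N+k}+\sqrt{\Lambda k}$.
- **(ii)** For a fixed unit $v$: $\ |\langle v,Z_w\rangle|\lesssim\sqrt{N+k}+\min\{e^{k/2},\sqrt{\Lambda k/\ln(e\Lambda)}\}$.

*Proof.* For $v\in K$, put $y_i=\langle v,Y_i\rangle$ and $z=\langle v,Z_w\rangle$. Then
$$|z|\le2\Big|\sum_iw_iy_i\Big|,\qquad\sum_iw_iy_i^2\le\Lambda+z^2/n.\tag{3}$$

Take any deterministic $B\ge\mathcal R_K+\sqrt{N+k}$. Set $a=(N+k)^{-1/2}$ and $\tau=B/k$. Let $g_1$ clip its argument to $[-a,a]$, and let $g_2(y)=\min\{(|y|-a)_+,\tau\}$. Both $|\sum_i\mathbb Eg_1(y_i)|$ and $\sum_i\mathbb Eg_2(y_i)$ are at most $\sum_i\mathbb E(|y_i|-a)_+\le1/a$. By Lemma 3, with probability at least $1-2e^{-k}$, uniformly in $v$ and $w$,
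$$\Big|\sum_iw_ig_1(y_i)\Big|\le\Big|\sum_ig_1(y_i)\Big|+Na\lesssim\mathcal R_K+\sqrt{N+k},\qquad\sum_ig_2(y_i)\lesssim B.\tag{4}$$

Let $I=\{i:|y_i|\ge a+\tau\}$. By (4), $|I|\lesssim B/\tau=k$, so $|I|\le n/16$ if $c$ is small. Outside $I$ we have $|y_i-g_1(y_i)|=g_2(y_i)$. On $I$, Cauchy–Schwarz and (3) give
$$\sum_{i\in I}w_i|y_i|\le\sqrt{|I|\Lambda}+|z|/4.$$
Combining these bounds and absorbing the last term yields
$$|z|\lesssim B+\sqrt{|I|\Lambda}.\tag{5}$$
The smallest allowed $B$ proves (i).

For (ii), take $K=\{\pm v\}$, so that $\mathcal R_K\le1$. Put $\ell=\ln(e\Lambda)$ and $B=1+\sqrt{N+k}+\sqrt{\Lambda k/\ell}$. Now $|I|$ is binomial with mean at most $\tau^{-2}\le k\ell/\Lambda$. For $j=20k/\ell$, Chernoff's bound gives
$$\mathbb P(|I|\ge j)\le\Big(\frac{e\ell^2}{20\Lambda}\Big)^j\le e^{-j\ell/2}\le e^{-k}.$$
Here we used $e^2\ell^2e^{-\ell/2}\le16$. By (5), $|z|\lesssim B$.

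Finally, $\sum_i(|y_i|-a)_+$ has mean at most $1/a$ and variance at most one. It is thus at most $1/a+e^{k/2}$ with probability at least $1-e^{-k}$. With (3) and the first bound in (4), this gives $|z|\lesssim\sqrt{N+k}+e^{k/2}$. ∎

### B.3 Proof of Theorem 1

For $N\in\mathcal N$, let $\mathcal E_N$ be the event that
$$\lambda(w_N)\le128(1+d/N)\quad\text{and}\quad\|Z_{w_N}\|\le\tfrac12C_1\sqrt{d+N}.$$
Apply Lemmas 5 and 6, and then Lemma 7(i) with $K$ the unit ball, deleted mass $2N$ and confidence parameter $c_1N$. Here $c_1\le1/4$ is a small constant and $\mathcal R_K\le\sqrt d$. For $C_1$ large, $\mathbb P(\mathcal E_N^c)\le5e^{-c_1N}$. This bound is trivial when $c_1N<1$.

Let $\mathcal E_{\ge N}$ be the intersection of these events over grid points at least $N$. It fails with probability at most $10e^{-c_1N}$. On $\mathcal E_{\ge N}$, the value $N$ is accepted. Hence $\hat N\le N$ is accepted, and the output weights satisfy
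$$\|Z\|\le\tfrac32C_1\sqrt{d+N},\qquad|w_{\hat N}|\ge n-2N,\qquad\lambda(w_{\hat N})\le1152L_b^2.\tag{6}$$

**Tail bounds.** Take the smallest grid point $N\ge Ck$. It exists because $k\le cn$, and it satisfies $N\lesssim b^2+k$. For $C$ large, (6) holds with probability at least $1-\delta/2$. Since $b^2\le d$, this proves the tail bound in (a). Apply Lemma 7 with $\Lambda=1152L_b^2$, deleted mass $2N$ and confidence parameter $k+\ln8$. Part (i) gives (d). Part (ii) and the first bound in (6) give (c).

**Bias.** Summing over the dyadic grid,
$$\mathbb E\hat N\le\min\mathcal N+\sum_{N\in\mathcal N}2N\,\mathbb P(\hat N>N)\lesssim b^2.$$
By (3), $|\langle v,Z\rangle|\le2|\sum_iy_i|+2(2\hat N\sum_iy_i^2)^{1/2}$. Since $\mathbb E\sum_iy_i^2=v^\top\Sigma v$, Cauchy–Schwarz proves (b).

**Fourth moment.** Let $\Delta$ be the least radius such that at most $n/8$ samples lie outside the closed ball $B(\mu,\Delta)$. For $t\ge1$, $\mathbb P(\Delta>t\sqrt d)\le2^nt^{-n/4}$. Hence $\mathbb E\Delta^8\lesssim d^4$.

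For $w=w_{n/8}$, Lemma 6 gives $\lambda(w)\le8\Delta^2$. At least half of the weight lies in $B(\mu,\Delta)$, so $\frac12(\|\mu_w-\mu\|-\Delta)_+^2\le8\Delta^2$. By Steps 3 and 4, we always have $\|Z\|\le5\sqrt n\Delta+C_1\sqrt{d+n}$. Thus $\mathbb E\|Z\|^8\lesssim n^4d^4$.

Integrating the tail bound in (a) up to $k=cn$ contributes $O(d^2)$ to $\mathbb E\|Z\|^4$. The remaining event contributes $O(n^2d^2e^{-cn/2})=O(d^2)$ by Cauchy–Schwarz. ∎

## C Analysis for Arbitrary Estimators

### C.1 Proof of Lemma 1

Restrict the inputs to $\mathbb R^s$ and project the output onto $\mathbb R^s$. For an affine isometry $g$ of $\mathbb R^s$, put
$$\hat\mu^g(x_1,\dots,x_n)=g^{-1}\hat\mu(gx_1,\dots,gx_n).$$
This estimator satisfies the same directional guarantees for all laws on $\mathbb R^s$ with covariance at most $I$. So does $\tilde\mu=\hat\mu^g$ for an independent random $g$. If an isometry $H$ fixes every sample, then
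$$\hat\mu^{gH}=H^{-1}\hat\mu^g.\tag{7}$$

Put $q=m/(ns)$. Let $P$ assign mass $q$ to each point $q^{-1/2}e_i$, $i\le s$, and the rest to zero. Its second moment matrix is $I_s$, and $\sqrt n\mu_i=\sqrt{m/s}$. Let $S$ be the set of coordinates that appear in the sample. Since $\mathbb E|S|\le m$, we have $\mathbb P(|S|>8m)\le1/8$. We choose $g$ so that
$$\mathbb P\Big(\sqrt n\sum_{i\in S}\tilde\mu_i\ge\sqrt{ms}/2\Big)\ge3/8.\tag{8}$$

*Case 1: $m\ge4\rho(1/4)^2$.* Let $g$ be a uniformly random diagonal sign matrix, and let $H$ reverse the signs outside $S$. By (7), $\tilde\mu$ and $H\tilde\mu$ have the same law given the sample.

For $v=s^{-1/2}(1,\dots,1)$, we have $\sqrt n\langle v,\mu\rangle=\sqrt m$. Each of $\sqrt n\langle v,\tilde\mu\rangle$ and $\sqrt n\langle v,H\tilde\mu\rangle$ is therefore at least $\sqrt m/2$ with probability at least $3/4$. Both bounds hold with probability at least $1/2$, and averaging them gives (8).

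*Case 2: $m=n$.* We use an averaging argument of Hunt–Stein type. Every sample lies in the hyperplane $\{x:\sum_{i\in S}x_i=\sqrt s\}$. Let $H(x)=H_0x+h$ be the reflection in this hyperplane, so that $\|h\|\le2\sqrt s$. Take $g(x)=Ux+z$, with $U$ Haar distributed on the orthogonal group and $z\sim\mathsf N(0,R^2I)$ independent of $U$.

The map $gH$ has parameters $(UH_0,z+Uh)$. For $R$ large, its law is within total variation distance $1/4$ of the law of $g$, for every $S$. By (7), given the sample, the probabilities that $\tilde\mu$ lies in the two closed half-spaces differ by at most $1/4$. Each is thus at least $3/8$, which gives (8).

Finally, take $Z=\sqrt n(\tilde\mu-\mu)$. With probability at least $1/4$, we have $|S|\le8m$ and
$$\sum_{i\in S}Z_i\ge\sqrt{ms}/2-8m\sqrt{m/s}\ge\sqrt{ms}/4.\qquad∎$$

### C.2 Proof of Lemma 2

(i) At most $(2es/j)^j$ unit vectors have $j$ entries equal to $\pm j^{-1/2}$. A union bound gives $\|Z\|_{(j)}\le r\sqrt j$ with probability at least $7/8$. Now use $\|Z\|_{(t)}/t\le\|Z\|_{(j)}/j$.

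(ii) Let $\varepsilon$ be an independent uniform sign vector. Given $Z$, the Paley–Zygmund inequality shows that $\langle\varepsilon,Z\rangle^2\ge\|Z\|^2/2$ with probability at least $1/12$. Hence the event $\mathcal G=\{\|Z\|^2\le2r^2s\}$ fails with probability at most $12\delta\le1/16$.

For $j\le s$, let $N_j$ count the coordinates with $|Z_i|>r\sqrt j$. On $\mathcal G$, we have $jN_j/s\le2$. Let $v$ have entries $\varepsilon_i/\sqrt j$ on an independent uniform $j$-subset, and zeros elsewhere. On $\mathcal G$, this subset contains a counted coordinate with conditional probability at least $1-e^{-jN_j/s}\ge0.4jN_j/s$. In that case, at least one of the two signs of this coordinate gives $|\langle v,Z\rangle|>r$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal G}N_j]\le5\delta s/j.$$

On $\mathcal G$, every $|Z_i|$ is at most $r\sqrt{2s}$. Summing over powers of two $j\le s$,
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_i(|Z_i|-r)_+\Big]\le\sum_j2r\sqrt j\,\mathbb E[\mathbf 1_{\mathcal G}N_j]\le35r\delta s.$$
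Apply Markov's inequality at level $1/16$ and use $\|Z\|_{(t)}\le rt+\sum_i(|Z_i|-r)_+$. ∎

### C.3 Proof of Theorem 2

Let $r=\rho(\delta)$, which we may assume finite. Write $L=L_b$ and $\ell=\ln(eL)$. Lemma 4 and monotonicity of $\rho$ give $r\gtrsim b+\sqrt k$. It remains to show
$$r\gtrsim\min\{\delta^{-1/2},L\sqrt{k/\ell},\sqrt d\}.\tag{9}$$
This already follows if $L^2<160$ or $\delta>1/200$, so assume neither holds. Put $m=\min\{n,\lceil4b^2\rceil\}$. Then $b^2\le m\le5b^2$ and $d\ge32m$. By the choice of $b$, either $m=n$ or $m\ge4\rho(1/4)^2$.

Apply Lemma 1 and Lemma 2(ii) with $s=\min\{d,\lfloor m/\delta\rfloor\}$ and $t=8m$. Their events intersect, so $\sqrt{ms}/4\le568rm$. Hence
$$r\gtrsim\min\{\delta^{-1/2},L\}.$$
This proves (9) when $k\le20\ell$. The bound $r\gtrsim b$ proves it when $L^2k/\ell\le b^2$.

In the remaining case, let $j=\min\{m,\lfloor k/(20\ell)\rfloor\}\ge1$. Then
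$$d/j\le\max\{L^2,40d\ell/k\}\le40L^4.$$
So $j\ln(2ed/j)\le6j\ell\le0.3k$, and $(2ed/j)^j\delta\le1/8$. Lemma 1 and Lemma 2(i), with $s=d$ and $t=8m$, give $\sqrt{md}/4\le8mr/\sqrt j$. Therefore
$$r\gtrsim\sqrt{dj/m}\gtrsim\min\{\sqrt d,L\sqrt{k/\ell}\}.\qquad∎$$

### C.4 Proofs of Corollaries 1 and 2

By Theorems 1 and 2, $\inf_{\hat\mu}\rho(\delta)^2\asymp k+\min\{1/\delta,d,A\}$, where, with $x=L_b^2$,
$$A=\min_{\max(1,d/n)\le x\le d}\Big(\frac dx+\frac{kx}{\ln(ex)}\Big).$$
The first summand decreases in $x$ and the second increases. If $k\ge d$, then $A\asymp k$. If $k<d$, the summands balance at $x_*\asymp\sqrt{(d/k)\ln(e+d/k)}\lesssim d$. The constrained minimum is then attained, up to constants, at $\max\{x_*,d/n\}$. In both cases,
$$A\asymp k+\sqrt{\frac{dk}{\ln(e+d/k)}}+\frac{dk}{n\ln(e+d/n)}\lesssim d+k.$$
Since $k\le1/\delta$, Corollary 1 follows.

For the upper bound in Corollary 2, take $b^2=\sqrt{d/\ln(ed)}$. Then $\Phi_b(\delta)^2\lesssim b^2k$.

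For the lower bound, take $b$ from Theorem 2. At $\delta=1/4$ we get $V\gtrsim b^2$. The value $\delta=1/(4L_b^2)$ is in range because $n\ge\sqrt d$, and it gives $V\gtrsim L_b^2/\ln(ed)$. Multiplying, $V^2\gtrsim d/\ln(ed)$. ∎

## D Analysis of Bias and of Additive Estimators

For $\theta\in\{\pm1\}^d$ and $0<q\le1/(4n)$, let $P_\theta$ have independent coordinates. Coordinate $i$ equals $\theta_iq^{-1/2}$ with probability $q$ and is zero otherwise. Then $P_\theta\in\mathcal P_d$ has mean $\sqrt q\,\theta$.

For a batch of size $n$, let $S$ be the set of coordinates with a nonzero entry. The events $\{i\in S\}$ are independent, with probability
$$p_0=1-(1-q)^n\in[nq/2,\,nq].$$
Draw $\theta$ uniformly. Given the batch, $\theta_i$ remains uniform for $i\notin S$. So every integrable, possibly randomized, function $f$ of the batch satisfies
$$\mathbb E\sum_{i\notin S}\theta_if_i=0.\tag{10}$$

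### D.1 Proof of Theorem 3

Put $L=\sqrt d/(2b)\ge2$ and $q=1/(nL^2)$. The bias bound gives $\mathbb E\langle\theta,Z\rangle\ge-b\sqrt d=-d/(2L)$. By (10), $\mathbb E\sum_{i\notin S}\theta_iZ_i=-(1-p_0)d/L\le-3d/(4L)$. Subtracting and applying Hölder's inequality,
$$\frac d{4L}\le\mathbb E\sum_{i\in S}\theta_iZ_i\le\Big(\mathbb E\sum_{i\le d}|Z_i|^p\Big)^{1/p}\Big(\frac d{L^2}\Big)^{1-1/p}.$$
The claimed bound thus holds on average over $\theta$, and hence for some $\theta$. ∎

### D.2 Proof of Theorem 4

**Reductions.** It suffices to prove $T\epsilon^2\gtrsim\sqrt{Mdk}/\ell$ when $M\le k/(12\ell^2)$. For larger $M$, merge the batches into $\lfloor k/(12\ell^2)\rfloor$ nearly equal groups and pad them with unused samples. The estimator stays additive, and $T$ at most doubles.

Lemma 4 gives $T\epsilon^2\ge k/32$. Put $q=16\epsilon^2/d$. If $nq>1/4$, then also $T\epsilon^2\gtrsim Md$, and the geometric mean of the two bounds suffices. So assume $nq\le1/4$. The laws $P_\theta$ have means of norm $4\epsilon$. Set
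$$h=\frac k{3\ell},\qquad j=\frac{k}{12M\ell^2}\ge1,\qquad\pi=\frac jd.$$
Since $p_0\ge8n\epsilon^2/d\ge k/(4Md)$, we have $1/d\le\pi\le p_0\le1/4$.

**Truncation.** By independence and Fubini's theorem, there are points $c_t(\theta)$ with $\mathbb P_\theta(\|f_t-c_t(\theta)\|>\epsilon)\le\delta$. Changing one sign of $\theta$ changes the law of a batch by at most $p_0\le1/4$ in total variation. The two corresponding balls of radius $\epsilon$ must therefore intersect. Hence every $c_t(\theta)$ lies within $2d\epsilon$ of $c_t:=c_t(1,\dots,1)$.

Replace $f_t$ by $c_t$ whenever $\|f_t-c_t\|>3d\epsilon$, and let $W$ be the error of the modified estimator. Under every $P_\theta$, we have $\mathbb P(\|W\|>\epsilon)\le(M+1)\delta\le e^{-2k/3}$. The estimator's range has diameter at most $6Md\epsilon$, so $\|W\|\le7Md\epsilon$ always. Consequently,
$$(\mathbb E_\theta\|W\|^h)^{1/h}\le\epsilon+7Md\epsilon\,e^{-2\ell}\le2\epsilon.\tag{11}$$
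In particular,
$$\sum_t\mathbb E\langle\theta,f_t\rangle\ge4\epsilon\sqrt d-2\epsilon\sqrt d=2\epsilon\sqrt d.\tag{12}$$

**A change of measure that no single batch detects.** Let $J$ contain each coordinate independently with probability $\pi$, independently of $\theta$. Given $(\theta,J)$, define $Q$ by generating all batches and coordinates independently, as follows.

- A coordinate in $J$ belongs to $S_t$ with probability one.
- Any other coordinate belongs to $S_t$ with probability $(p_0-\pi)/(1-\pi)$.
- Given $S_t$, the batch has the same conditional law as under $P_\theta$.

Averaging over $J$, each pair $(\theta,B_t)$ has its original law. Moreover,
$$Q(i\in J\mid\theta,B_t)=(\pi/p_0)\mathbf 1\{i\in S_t\}.$$
By (10), (12) and $p_0\le1/4$,
$$\mathbb E_Q\sum_{i\in J}\theta_iW_i=\frac\pi{p_0}\sum_t\mathbb E\langle\theta,f_t\rangle-4\pi\epsilon\sqrt d\ge\frac{\pi\epsilon\sqrt d}{p_0}.\tag{13}$$

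Given $(\theta,J)$, the density of $Q$ with respect to the original law is at most
$$D_J=\big(p_0^{-|J|}(1-\pi)^{-d}\big)^M\le\big(d^{|J|}e^{2j}\big)^M.$$
Since $M/h=1/(4j\ell)$, we have $\mathbb ED_J^{2/h}\le e\,\mathbb Ee^{|J|/(2j)}\le e^2$. By (11), $\mathbb E_Q[\|W\|\mid\theta,J]\le2\epsilon D_J^{1/h}$. Cauchy–Schwarz now bounds the left side of (13) by
$$2\epsilon\,\mathbb E\big[\sqrt{|J|}\,D_J^{1/h}\big]\le2e\epsilon\sqrt j.$$
Thus $\sqrt{j/d}\le2ep_0\le32en\epsilon^2/d$. This gives $T\epsilon^2\gtrsim M\sqrt{jd}\asymp\sqrt{Mdk}/\ell$. ∎

### D.3 Proof of Theorem 5

The assumptions make $b$ admissible. Let $e_t$ be the estimation error on batch $t$. Let $v_t$ be any vector in the unit ball determined by earlier batches. For a large constant $C$, put
$$\zeta_t=L_b^{-2}\big(C^{-1}\sqrt n|\langle v_t,e_t\rangle|-b\big)_+^2,\qquad\zeta_t'=\big(C^{-1}n\|e_t\|^2-d\big)_+.$$
By Theorem 1, given the past, each exceeds $x$ with probability at most $e^{-x}$ for $\ln4\le x\le c_0n$, where $c_0$ is universal. After truncation at $c_0n$, their conditional moment generating functions at $1/2$ are bounded by a constant. Truncation changes some term with probability at most $2Me^{-c_0n}\le\delta/2$.

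Chernoff's bound therefore gives $\sum_t(\zeta_t+\zeta_t')\lesssim M+k\lesssim k$ with probability at least $1-\delta$. On this event,
$$\frac1M\sum_t|\langle v_t,e_t\rangle|\lesssim\sqrt{\frac{Mb^2+L_b^2k}{T}}\lesssim\epsilon_M,\qquad\sum_t\|e_t\|^2\lesssim\frac{Md+k}n\le M^2\epsilon_M^2.\tag{14}$$

(a) Following [23], let $v_1=0$ and let $v_{t+1}$ be the projection of $v_t+\eta e_t$ onto the unit ball. Telescoping $\|v_t-u\|^2$ for each unit vector $u$ gives
$$\Big\|\sum_te_t\Big\|\le\sum_t\langle v_t,e_t\rangle+\frac1{2\eta}+\frac\eta2\sum_t\|e_t\|^2.$$
Take $\eta=1/(M\epsilon_M)$ and apply (14).

(b) Let $x_{t+1}$ be the projection of $x_t-\eta(\nabla F(x_t)+e_t)$, with $\eta\le1/(2\beta)$. Put $\Delta_t=x_{t+1}-x_t$ and $D_t=\|x_t-x^*\|$. Smoothness, convexity and the optimality condition of the projection give
$$F(x_{t+1})-F(x^*)\le\frac{D_t^2-D_{t+1}^2-\|\Delta_t\|^2}{2\eta}+\frac\beta2\|\Delta_t\|^2+\langle e_t,x^*-x_{t+1}\rangle.$$
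Since $-\langle e_t,\Delta_t\rangle\le\eta\|e_t\|^2+\|\Delta_t\|^2/(4\eta)$,
$$F(x_{t+1})-F(x^*)\le\frac{D_t^2-D_{t+1}^2}{2\eta}+\langle e_t,x^*-x_t\rangle+\eta\|e_t\|^2.$$
Average over $t$ and apply (14) with $v_t=(x^*-x_t)/D$. The choice $\eta=\min\{1/(2\beta),D/(M\epsilon_M)\}$ proves the claim for $\bar x=M^{-1}\sum_tx_{t+1}$. ∎
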